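\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[1]{\langle #1\rangle}
\newcommand{\FGL}{\mathrm{FGL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\paragraph}[1]{\par\vspace{.05in}\noindent\textbf{#1.~~}}

\title{A Triangle-Inequality Approach to the Grothendieck Guarantee\\ for Neural-Network Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper bounds on the Lipschitz constant are a basic tool for certifying neural networks. Wang, Prakriya and Jha showed that a semidefinite program (SDP) approximates the formal global Lipschitz constant of a two-layer network, under $\ell_\infty$-perturbations, within the Grothendieck constant $K_G$. The difficulty of this theorem lies in Grothendieck's inequality, which their proof quotes. We prove the theorem with the same ratio, and we prove Grothendieck's inequality along the way in three displayed lines. The key observation is that a centered Gaussian of variance $8/\pi$, minus its own sign, is a unit vector in $L^2$. One triangle inequality then gives $\frac4\pi\,\mathrm{SDP}\le\mathrm{OPT}+\mathrm{SDP}$, and the inequality follows because $\pi<4$. The proof needs no correlation formula, tail estimate, power series or tensor product.
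\end{abstract}

\section{Introduction}\label{sec:intro}

Small changes to an input can alter the prediction of a neural network \citep{szegedy}. A bound on the Lipschitz constant limits this effect, but the exact constant is hard to compute \citep{virmaux}. Many certification methods therefore work with an upper bound, the \emph{formal global Lipschitz constant} (FGL), in which each hidden unit may choose its slope independently of the others.

\citet{raghunathan} bounded the FGL of two-layer networks under $\ell_\infty$-perturbations by an SDP. The main theorem of \citet[Theorem~3.3]{wpj} says that this SDP overestimates the FGL by a factor of at most $K_G$. Their proof rewrites the FGL as an $\infty\to1$ matrix norm and then invokes the inequality of \citet{grothendieck}. The rewriting is elementary. The inequality cannot be avoided, since the guarantee for this SDP implies it with the same constant (Proposition~\ref{prop:tight}). Simplifying the whole proof therefore means simplifying the proof of Grothendieck's inequality.

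The familiar short proofs view the SDP objective as a bilinear form in two families of vectors. They replace both families by bounded random variables and then control how the replacements interact. We first maximize over one family, which leaves a sum of norms. A Gaussian projection reproduces this sum in expectation, up to a fixed factor, and the triangle inequality takes the place of all the interaction estimates.

\paragraph{Contributions}The paper contains the following.
\begin{enumerate}
\item We give a self-contained proof of the $K_G$ guarantee. Its only distributional inputs are the first absolute moment and the second moment of one real Gaussian (Section~\ref{sec:inf}).
\item We identify the steps of the closest known proofs that this argument removes, and the ideas that it inherits from them (Section~\ref{sec:relations}).
\item For completeness, we give short proofs of the two companion theorems of Wang et al.\ and of Krivine's estimate $K_G<1.783$ (Appendices~\ref{app:proofs} and~\ref{app:krivine}). These follow known ideas, and the main proof does not use them.
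\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}All vector spaces are real. We write $e_n$ for the all-ones vector in $\R^n$, and set $\sgn 0=1$. For $B\in\R^{m\times k}$, let
\[
\norm{B}_{\infty\to q}=\max_{s\in[-1,1]^k}\norm{Bs}_q=\max_{s\in\{-1,1\}^k}\norm{Bs}_q ,
\]
where the two maxima agree by convexity. The square-integrable random variables on a probability space form a Hilbert space $L^2$, with norm $\norm{\xi}_{L^2}=(\E\xi^2)^{1/2}\ge\E|\xi|$. A standard Gaussian has first absolute moment $\sqrt{2/\pi}$.

\paragraph{Neural network as function}We consider $f(x)=u\,\sigma(Wx+\theta)+\theta_0$, with weights $W\in\R^{n\times m}$ and $u\in\R^{1\times n}$. The activation $\sigma$ acts coordinatewise and has slopes in $[a,b]$; for ReLU this interval is $[0,1]$. Put $A=W^T\diag(u)$. If the hidden units have slopes $y\in[a,b]^n$, the gradient of $f$ is $Ay$. For $1/p+1/q=1$, the $\ell_p$-FGL is
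\[
\FGL_p(f)=\max_{y\in[a,b]^n}\norm{Ay}_q .
\]

\paragraph{Approximation by SDP}An algorithm has \emph{approximation ratio} $\alpha$ if its output always lies between $\FGL_p(f)$ and $\alpha\,\FGL_p(f)$. The main proof uses one external result, and only for the running time. For a rational matrix $C$, the value
\begin{equation}\label{eq:generic}
\max\{\tr(CX): X\succeq0,\ X_{ii}=1\text{ for all }i\}
\end{equation}
can be computed to additive error $\delta$ in time polynomial in the size of $C$ and in $\log(1/\delta)$ \citep{gls}. Like Wang et al., we state ratios for the SDP value itself. Appendix~\ref{app:precision} accounts for the solver's error.

\section{Two-layer neural networks}\label{sec:two}

\paragraph{Problem description}We begin with the standard step of centering the box $[a,b]^n$ and storing its center in an extra column; compare \citet{raghunathan}, \citet{jordan} and \citet{wpj}. Let $k=n+1$ and
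\begin{equation}\label{eq:B}
B_f=\begin{pmatrix}\frac{b-a}{2}A&\ \frac{a+b}{2}Ae_n\end{pmatrix}\in\R^{m\times k}.
\end{equation}
As $t$ ranges over $[-1,1]^n$, the vector $B_f(t,1)$ ranges over $\{Ay:y\in[a,b]^n\}$. The norm $\norm{B_f}_{\infty\to q}$ is attained at a sign vector $s$. It is also attained at $-s$, so we may take the last coordinate to be $1$. Hence
\begin{equation}\label{eq:mixed}
\FGL_p(f)=\norm{B_f}_{\infty\to q}.
\end{equation}

\subsection{$\ell_\infty$-FGL estimation}\label{sec:inf}

\paragraph{The relaxation as a sum of norms}For any $B\in\R^{m\times k}$, define
\begin{equation}\label{eq:S}
S(B)=\max_{v_j}\ \sum_{i=1}^m\Big\lVert\sum_{j=1}^kB_{ij}v_j\Big\rVert
=\max_{h_i,\,v_j}\ \sum_{i,j}B_{ij}\inprod{h_i,v_j},
\end{equation}
where the $h_i$ and $v_j$ are unit vectors in an arbitrary Hilbert space. The two expressions agree because $\norm{w}=\max_{\norm{h}=1}\inprod{h,w}$. The span of $v_1,\dots,v_k$ embeds isometrically in $\R^k$. By compactness, $S(B)$ is therefore finite and attained in $\R^k$. Choosing $v_j=\pm1\in\R$ shows that $S(B)\ge\norm{B}_{\infty\to1}$.

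The Grothendieck constant is defined by
\begin{equation}\label{eq:KG}
K_G=\sup_{B\ne0}\ S(B)/\norm{B}_{\infty\to1},
\end{equation}
with the supremum over matrices of all sizes. Grothendieck's inequality is the assertion that this supremum is finite. We now prove it.

\begin{theorem}\label{thm:groth}
Every real matrix $B$ satisfies $\frac4\pi S(B)\le\norm{B}_{\infty\to1}+S(B)$. Consequently $K_G\le\pi/(4-\pi)$.
\end{theorem}

\begin{proof}
Let the unit vectors $v_1,\dots,v_k\in\R^k$ attain $S(B)$, and let $g\sim N(0,\frac8\pi I_k)$. For every $w\in\R^k$, the variable $\inprod{g,w}$ is a centered Gaussian, with
\begin{equation}\label{eq:moments}
\E\inprod{g,w}^2=\tfrac8\pi\norm{w}^2,\qquad \E|\inprod{g,w}|=\tfrac4\pi\norm{w}.
\end{equation}
Put $z_j=\inprod{g,v_j}$, $s_j=\sgn z_j$ and $r_j=z_j-s_j$. Then
\begin{equation}\label{eq:unit}
\E r_j^2=\E z_j^2-2\,\E|z_j|+1=\tfrac8\pi-\tfrac8\pi+1=1.
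\end{equation}
So $r_1,\dots,r_k$ are unit vectors in the Hilbert space $L^2$, and the definition of $S(B)$ gives $\E\norm{Br}_1\le\sum_i\norm{\sum_jB_{ij}r_j}_{L^2}\le S(B)$. Now apply \eqref{eq:moments} to each vector $\sum_jB_{ij}v_j$, and the triangle inequality to $z=s+r$:
\begin{equation}\label{eq:main}
\tfrac4\pi S(B)=\E\norm{Bz}_1\le\E\norm{Bs}_1+\E\norm{Br}_1\le\norm{B}_{\infty\to1}+S(B).
\end{equation}
Since $S(B)$ is finite and $\pi<4$, subtracting $S(B)$ yields the bound on $K_G$.
\end{proof}

\paragraph{The algorithm}The Gram matrices of unit vectors $h_1,\dots,h_m,v_1,\dots,v_k$ are exactly the positive semidefinite matrices of order $m+k$ with unit diagonal. Thus
\begin{equation}\label{eq:sdp}
S(B_f)=\max\Big\{\sum_{i,j}(B_f)_{ij}X_{i,m+j}\ :\ X\succeq0,\ X_{ll}=1\text{ for }1\le l\le m+k\Big\},
\end{equation}
which is a program of the form \eqref{eq:generic}. The algorithm returns its value. For ReLU we have $B_f=\frac12(A\ \ Ae_n)$, and \eqref{eq:sdp} is the SDP of Wang et al.\ with the indices reordered. By \eqref{eq:mixed} and \eqref{eq:KG},
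\[
\FGL_\infty(f)=\norm{B_f}_{\infty\to1}\le S(B_f)\le K_G\norm{B_f}_{\infty\to1}=K_G\,\FGL_\infty(f),
\]
and $K_G$ is finite by Theorem~\ref{thm:groth}. This completes the proof of the main theorem.

\begin{theorem}[Wang, Prakriya and Jha]\label{thm:main}
The $\ell_\infty$-FGL of two-layer networks can be approximated in polynomial time with ratio $K_G$, a finite absolute constant.
\end{theorem}

\begin{remark}
The argument also rounds the SDP solution. Take $B=B_f$, and set $y_j=b$ if $s_j=s_k$ and $y_j=a$ otherwise. Then $Ay=s_kB_fs$, so \eqref{eq:main} gives $\E\norm{Ay}_1\ge(\frac4\pi-1)S(B_f)$.
\end{remark}

\paragraph{Tightness and hardness}The analysis loses nothing for this SDP, and the FGL itself is hard to compute. Both statements are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:tight}
If $S(B_f)\le K\,\FGL_\infty(f)$ for every two-layer ReLU network $f$, then $S(C)\le K\norm{C}_{\infty\to1}$ for every real matrix $C$. Hence the worst-case ratio of \eqref{eq:sdp} is exactly $K_G$.
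\end{proposition}

\begin{theorem}[Wang, Prakriya and Jha]\label{thm:hard}
Computing the $\ell_\infty$-FGL of two-layer ReLU networks is $\mathsf{MAX\,SNP}$-hard.
\end{theorem}

\subsection{$\ell_2$-FGL estimation}\label{sec:l2}

For $p=q=2$, the corresponding relaxation is $S_2(B_f)$, where $S_2(B)\ge0$ is defined by
\begin{equation}\label{eq:S2}
S_2(B)^2=\max_{\norm{v_j}=1}\sum_i\Big\lVert\sum_jB_{ij}v_j\Big\rVert^2
=\max\{\tr(B^TBX):X\succeq0,\ X_{jj}=1\text{ for all }j\}.
\end{equation}
Appendix~\ref{app:l2} analyzes it with the same variables $z$ and $s$, and obtains the following.

\begin{theorem}[Wang, Prakriya and Jha]\label{thm:l2}
The $\ell_2$-FGL of two-layer networks can be approximated in polynomial time with ratio $\sqrt{\pi/2}$.
\end{theorem}

\section{Relations to existing proofs}\label{sec:relations}

Any proof of Grothendieck's inequality, combined with \eqref{eq:mixed} and \eqref{eq:sdp}, proves Theorem~\ref{thm:main}. We compare Theorem~\ref{thm:groth} with the shortest proofs known to us.

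\paragraph{Rietz's method}The closest is the argument of \citet{rietz}, in the form given by \citet{alonnaor}. For a standard Gaussian vector $G$ and unit vectors $h,v$, it first computes the mixed moment $\E[\inprod{G,h}\sgn\inprod{G,v}]$. With $R_v=\inprod{G,v}-\sqrt{\pi/2}\,\sgn\inprod{G,v}$, it then expands a product to obtain
\[
\tfrac\pi2\,\E[\sgn\inprod{G,h}\sgn\inprod{G,v}]=\inprod{h,v}+\E[R_hR_v].
\]
Finally, it computes the norms of the remainders, rescales both families of them, and bounds their contribution by the SDP value. Gaussian sign rounding, the reuse of remainders as an SDP solution, and the constant $\frac4\pi-1$ all appear in that argument. Our change is to run it on one side only. This removes the two-variable integral, the bilinear identity and the second family of remainders. The variance $8/\pi$ also removes the rescaling. No correlation between two different variables is ever evaluated.

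\paragraph{Truncation}The textbook proof \citep{djt,jl} maps both families to Rademacher or Gaussian sums, truncates them, and bounds the error terms by the SDP value. It needs a tail or fourth-moment estimate for the discarded parts, and a threshold large enough for the errors to be absorbed. In our proof the equality \eqref{eq:unit} replaces both steps. We do not need a small remainder, because the left side of \eqref{eq:main} already carries a factor greater than one.

\paragraph{Krivine's method}The proof of \citet{krivine}, presented in elementary form by \citet{flz}, uses the arcsine formula for the correlation of two Gaussian signs. It inverts that formula by an embedding built from the sine series and tensor powers. It needs more machinery than Theorem~\ref{thm:groth} and yields a better numerical estimate.

\paragraph{What the comparison covers}The ratio in Theorem~\ref{thm:main} is $K_G$ itself, whichever proof of finiteness is used. Estimating that number is a separate question. Our explicit estimate $\pi/(4-\pi)<3.66$ is weaker than Krivine's $1.783$, which Wang et al.\ quote alongside their theorem and which we reprove in Appendix~\ref{app:krivine}. The sum-of-norms form of the inequality is classical, as is the Gaussian embedding of Hilbert space into $L^1$ \citep[Theorem~2.5 and (5.5)]{pisier}. Our contribution is the derivation \eqref{eq:moments}--\eqref{eq:main}. We do not know an earlier source for it, although we cannot rule out that so short an argument has been noticed before.

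\section{Related work}

\citet{alonnaor} turned Grothendieck's inequality into an approximation algorithm for the cut norm, and \citet{khotnaor} survey its later algorithmic uses. In Lipschitz certification, \citet{jordan} showed that maximizing the $\ell_1$-norm over a zonotope is equivalent to the $\infty\to1$ norm problem, with approximation ratios preserved. Equation~\eqref{eq:mixed} for $q=1$ is an instance of that equivalence.

Other proofs of the inequality include the elementary one of \citet{blei}, Maurey's extrapolation argument, and the harmonic-analysis argument of Pe{\l}czy\'nski and Wojtaszczyk; see \citet{pisier} for the history. Recent work has concentrated on the value of the constant. \citet{saha} prove $K_G\ge6\pi/11$, and \citet{peng} reports $K_G<1.7799$, both with computer assistance. By Proposition~\ref{prop:tight}, such bounds apply unchanged to the worst-case ratio of \eqref{eq:sdp}.

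\section{Conclusion}

The $K_G$ guarantee for two-layer networks follows from two Gaussian moments and a triangle inequality. The useful step is to read the SDP objective as a sum of norms, so that only one family of vectors has to be rounded. For deeper networks the formal gradient is no longer linear in the slopes, and our argument does not address that case.

\appendix

\section{Deferred derivations and proofs}\label{app:proofs}

\subsection{Finite precision}\label{app:precision}

Suppose that $W,u,a,b$ are rational, and let $\beta=\max_{i,j}|(B_f)_{ij}|$. If $\beta=0$, the FGL is zero. Otherwise, testing \eqref{eq:mixed} on a coordinate vector gives $\beta\le\FGL_p(f)$. Given a rational $\varepsilon\in(0,1)$, compute $S(B_f)$ to additive error $\varepsilon\beta/2$ and add $\varepsilon\beta/2$. The result lies in $[S(B_f),S(B_f)+\varepsilon\beta]$, and hence between $\FGL_\infty(f)$ and $(K_G+\varepsilon)\FGL_\infty(f)$. The time is polynomial in the input size and in $\log(1/\varepsilon)$. The same tolerance is implicit in the original theorem, whose algorithm solves the same SDP. The value $S_2(B_f)$ is handled in the same way.

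\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Given $C$, take the ReLU network with $W^T=(C\ \ {-C})$ and all output weights equal to $1$. Then $B_f=\frac12(C\ \ {-C}\ \ 0)$. As $t$ and $t'$ range over the unit $\ell_\infty$-ball, so does $(t-t')/2$. Therefore $\FGL_\infty(f)=\norm{C}_{\infty\to1}$. Let the vectors $v_j$ attain $S(C)$. Assigning $v_j$ to the first block, $-v_j$ to the second, and any unit vector to the last column shows that $S(B_f)\ge S(C)$. Hence $S(C)\le K\norm{C}_{\infty\to1}$, so $K\ge K_G$. Theorem~\ref{thm:main} gives the matching upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Max-Cut is $\mathsf{MAX\,SNP}$-hard \citep{py}. We encode it by a signed incidence matrix, in the spirit of \citet{alonnaor}. Given a graph on $n$ vertices, let $W^T$ have one row for each edge $\{j,l\}$ with $j<l$. This row has $1$ in position $j$, $-1$ in position $l$, and zeros elsewhere. Let $u=e_n^T$. Then $\norm{Ay}_1=\sum_{\{j,l\}}|y_j-y_l|$, where the sum is over edges. This convex function attains its maximum over $[0,1]^n$ at a point of $\{0,1\}^n$, and at such points it counts the edges of a cut. So $\FGL_\infty(f)$ equals the size of a maximum cut.
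\end{proof}

\subsection{Proof of Theorem~\ref{thm:l2}}\label{app:l2}

We use the classical Gaussian argument for the little Grothendieck inequality; see \citet{rietz}, \citet{nesterov} and \citet[Section~5]{pisier}.

\begin{proof}
Write $B=B_f$. Program \eqref{eq:S2} has the form \eqref{eq:generic}, and choosing $v_j=\pm1$ gives $S_2(B)\ge\norm{B}_{\infty\to2}$. By \eqref{eq:mixed}, it remains to show that $S_2(B)\le\sqrt{\pi/2}\,\norm{B}_{\infty\to2}$.

Let $v_1,\dots,v_k\in\R^k$ attain $S_2(B)$, and put $w_i=\sum_jB_{ij}v_j$. Define $g,z,s$ from these $v_j$ as in the proof of Theorem~\ref{thm:groth}. The component of $g$ orthogonal to $v_j$ is centered and independent of $s_j$. Thus $\E[s_jg]=(\E|z_j|)\,v_j=\frac4\pi v_j$, and so $\E[(Bs)_i\inprod{g,w_i}]=\frac4\pi\norm{w_i}^2$. Summing over $i$ and using Cauchy--Schwarz and \eqref{eq:moments}, we get
\[
\tfrac4\pi S_2(B)^2=\E\inprod{Bs,Bz}\le\norm{B}_{\infty\to2}\big(\E\norm{Bz}_2^2\big)^{1/2}=\sqrt{\tfrac8\pi}\,\norm{B}_{\infty\to2}\,S_2(B).
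\]
The claim follows because $\frac\pi4\sqrt{8/\pi}=\sqrt{\pi/2}$.
\end{proof}

\section{A numerical estimate of the ratio}\label{app:krivine}

The following is Krivine's argument, with his tensor series replaced by explicit functions of a Gaussian vector.

\begin{proposition}[Krivine]
Let $c=\ln(1+\sqrt2)$, so that $\sinh c=1$. Then $K_G\le\pi/(2c)<1.783$.
\end{proposition}

\begin{proof}
Let the unit vectors $h_i,v_j\in\R^k$ attain $S(B)$, and put $\rho_{ij}=\inprod{h_i,v_j}$. For $g\sim N(0,cI_k)$, define
\[
U_i=e^{-c/2}\sinh\inprod{g,h_i},\qquad V_j=e^{c/2}\sin\inprod{g,v_j}.
\]
For real vectors $w,w'$, the Gaussian moment generating function gives
\[
\E\,e^{\inprod{g,w}+\mathrm{i}\inprod{g,w'}}=\exp\!\big(\tfrac c2(\norm{w}^2-\norm{w'}^2)+\mathrm{i}c\inprod{w,w'}\big).
\]
Hence $\E U_i^2=e^{-c}(e^{2c}-1)/2=1$ and $\E V_j^2=e^{c}(1-e^{-2c})/2=1$. Taking imaginary parts with $w=\pm h_i$ and $w'=v_j$ gives $\E U_iV_j=\sin(c\rho_{ij})$. Since $c<\pi/2$, the unit vectors $U_i,V_j\in L^2$ form the angle $\pi/2-c\rho_{ij}$.

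Let $\gamma$ be a standard Gaussian vector in the finite-dimensional span of all the $U_i$ and $V_j$. Set $x_i=\sgn\inprod{\gamma,U_i}$ and $t_j=\sgn\inprod{\gamma,V_j}$. The projection of $\gamma$ onto the plane of $U_i$ and $V_j$ has a uniformly distributed direction, so $x_i\ne t_j$ with probability $(\pi/2-c\rho_{ij})/\pi$. Therefore $\E x_it_j=2c\rho_{ij}/\pi$, and
\[
\norm{B}_{\infty\to1}\ge\E\,x^TBt=\frac{2c}{\pi}\,S(B).\qedhere
\]
\end{proof}

\end{document}
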